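# A Canonical Core for Finite and ω-Categorical QCSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core of a constraint satisfaction template is unique, lies inside every equivalent template, and can be expanded by constants at no computational cost. Madelaine and Martin sought a counterpart for the quantified problem (QCSP) among the substructures of the template. We show that a counterpart exists if it is allowed to be infinite. Every finite or ω-categorical template has the same QCSP as an ω-categorical *Horn core*, which is unique up to isomorphism. Naming finitely many of its elements does not change the complexity of the QCSP. It embeds into the countable power of every equivalent finite or ω-categorical template, and containment amounts to a surjective homomorphism between Horn cores.

The result on constants comes from a logical property, elimination of constants. We give a three-element template for which no equivalent finite template has this property. When disjunction is added the situation is reversed: the property can always be achieved among finite templates, but not always among ω-categorical ones.

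## 1 Introduction

Four fragments of first-order logic concern us:

1. primitive positive logic (pp), built with $\exists,\wedge,=$;
2. positive Horn logic (pH), built with $\exists,\forall,\wedge,=$;
3. positive equality-free logic, built with $\exists,\forall,\wedge,\vee$;
4. positive logic, built with $\exists,\forall,\wedge,\vee,=$.

Evaluating sentences of the first two on a fixed structure $\mathcal A$, the *template*, gives the problems $\mathrm{CSP}(\mathcal A)$ and $\mathrm{QCSP}(\mathcal A)$. Two templates are *equivalent* for a fragment if they satisfy the same sentences of it. We call a countable structure *ω-categorical* if its automorphism group has finitely many orbits on $k$-tuples for each $k$. **This includes all finite structures.**

The classification of CSPs begins by replacing the template with its core. The core is a canonical representative of the equivalence class, and constants can be added to it without changing the complexity [4]. Bodirsky [1] extended both facts to ω-categorical templates, where finitely many constants may be added.

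For QCSP this first step has been missing, and central results are stated only for templates with constants [5, 15]. Constants cannot simply be added. The disjoint union of a triangle, a loop and an isolated vertex has a QCSP in P, which becomes NP-hard once a vertex of the triangle is named.

Madelaine and Martin [9] compared the notions of core for the four fragments. For pH they proposed the *Q-core*, a minimal equivalent substructure. They showed that it need not be induced, and they left its uniqueness open. No general reduction to templates with constants was obtained there or in the journal version [6].

We obtain such a reduction by giving up finiteness of the core. Horn cores are defined intrinsically in Definition 2.

**Main Theorem.** *Every finite or ω-categorical structure $\mathcal A$ in a finite relational signature is pH-equivalent to an ω-categorical Horn core $\mathcal A^\circ$, which is unique up to isomorphism. Moreover:*

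1. *For any finitely many elements $a_1,\dots,a_k$ of $\mathcal A^\circ$, the problem $\mathrm{QCSP}(\mathcal A^\circ,\{a_1\},\dots,\{a_k\})$ is logspace equivalent to $\mathrm{QCSP}(\mathcal A)$.*
2. *For ω-categorical $\mathcal B$, we have $\mathrm{QCSP}(\mathcal A)\subseteq\mathrm{QCSP}(\mathcal B)$ if and only if there is a surjective homomorphism from $\mathcal A^\circ$ to $\mathcal B^\circ$.*
3. *$\mathcal A^\circ$ is isomorphic to an induced substructure of $\mathcal B^\omega$ for every ω-categorical $\mathcal B$ that is pH-equivalent to $\mathcal A$.*

For instance, the Horn core of the running example of [9] is the random graph together with one looped vertex adjacent to everything.

The reduction in item 1 substitutes the instance into a fixed sentence. When this is possible we say that the template *eliminates constants*. The notion makes sense for all four fragments, and Table 1 shows when it can be achieved.

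| | positive | positive equality-free | pH | pp |
|---|---|---|---|---|
| finite | yes (Prop. 1) | yes (Prop. 1) | **no** (Thm. 4) | yes (the core) |
| ω-categorical | **no** (Thm. 6) | **no** (Thm. 6) | **yes** (Thm. 1) | yes [1] |

*Table 1. Is every template of the given kind equivalent to one of the same kind that eliminates constants?*

The closest earlier work is Bodirsky's theorem [1] and its treatment by Bodirsky, Hils and Martin [2]. The latter amalgamate maximal existential positive types, and characterise the CSPs that have an ω-categorical template by a finite-index condition. Theorem 1 gives the corresponding characterisation for QCSP. Maximal types are too few for pH, since refuting a universal quantifier calls for an element with a small type. The types realised in powers of the template are too many, since they include those of harmful constants. Our main step is to find a class in between that still has amalgamation.

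Comparing formulas through the contexts in which they can be placed is an idea from Milner's fully abstract models [12]. The back-and-forth argument for containment follows Keisler [8] and Chen and Müller [7], who use powers of the template where we use its Horn core.

Section 2 introduces elimination of constants and checks it for the known cores. Section 3 proves the Main Theorem. Section 4 treats finite templates, and Section 5 draws consequences for their polymorphisms. Section 6 deals with disjunction over infinite templates.

## 2 The case of the known cores

Fix a finite relational signature $\sigma$. Structures are non-empty. In this section $\mathscr L$ is any of the four fragments. We allow the empty conjunction $\top$, and also the empty disjunction when $\vee$ is present. In [9], pH has no equality. This does not affect containment or equivalence between structures with at least two elements, as equalities can be propagated out.

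Let $\mathscr L_k$ be the set of formulas with free variables among $x_1,\dots,x_k$, and write $\varphi(\mathcal A)$ for the relation that $\varphi$ defines. The *type* of $\mathbf a\in A^k$ is
$$\mathrm{tp}_{\mathcal A}(\mathbf a)=\{\varphi\in\mathscr L_k:\mathcal A\models\varphi(\mathbf a)\}.$$
The type of the empty tuple is the *theory* $\mathrm{Th}(\mathcal A)$.

An ω-categorical $\mathcal A$ has finitely many definable relations of each arity. Hence a non-empty subset of $\mathscr L_k$ that is closed under conjunction has a member implying all the others in $\mathcal A$. We call such a member *least in $\mathcal A$*.

We use two standard facts. Surjective homomorphisms preserve positive sentences. A pH formula holds of a tuple in a direct product if and only if it holds in every coordinate.

A $k$-ary *context* is an $\mathscr L$-sentence $\Gamma$ over $\sigma$ and one new $k$-ary symbol $X$. For $\varphi\in\mathscr L_k$, the sentence $\Gamma[\varphi]$ is obtained by replacing each atom $X(\mathbf v)$ by $\varphi(\mathbf v)$, renaming bound variables as needed. Contexts are monotone: if $\varphi(\mathcal A)\subseteq\psi(\mathcal A)$, then $\Gamma[\varphi]$ implies $\Gamma[\psi]$ in $\mathcal A$. They also compose. For example, $\Gamma[\exists y\,(\theta\wedge X(\mathbf x,y))]$ is a context of arity $k+1$.

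**Definition 1.** A tuple $\mathbf a\in A^k$ is *eliminable* if there is a context $\Gamma$ such that
$$\mathcal A\models\varphi(\mathbf a)\iff\mathcal A\models\Gamma[\varphi]\qquad\text{for all }\varphi\in\mathscr L_k.$$
The structure $\mathcal A$ *eliminates constants* if all its tuples are eliminable.

The empty tuple is eliminable. So is any tuple formed from the entries of an eliminable tuple.

**Lemma 1 (adding constants).** *If $(a_1,\dots,a_k)$ is eliminable in $\mathcal A$ for pH, then $\mathrm{QCSP}(\mathcal A,\{a_1\},\dots,\{a_k\})$ and $\mathrm{QCSP}(\mathcal A)$ are logspace equivalent.*

*Proof.* In an instance of the first problem, replace each atom $v\in\{a_i\}$ by $v=x_i$, where the $x_i$ are fresh. Call the result $\varphi$ and output $\Gamma[\varphi]$. Since $\Gamma$ is fixed, this takes logarithmic space, including the conversion to prenex form. The other reduction is the identity. ∎

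**Lemma 2 (transfer of implications).** *Suppose that $\mathcal A$ eliminates constants and that $\mathcal B$ is equivalent to $\mathcal A$. If $\varphi(\mathcal B)\subseteq\psi(\mathcal B)$, then $\varphi(\mathcal A)\subseteq\psi(\mathcal A)$.*

*Proof.* Let $\mathbf a\in\varphi(\mathcal A)$ have context $\Gamma$. Then $\Gamma[\varphi]$ holds in $\mathcal A$, hence in $\mathcal B$. By monotonicity $\Gamma[\psi]$ holds in $\mathcal B$, hence in $\mathcal A$. So $\mathbf a\in\psi(\mathcal A)$. ∎

**Lemma 3 (best moves).** *Let $\mathcal A$ be ω-categorical and let $\mathbf a$ be eliminable. Order the types $\mathrm{tp}(\mathbf a,\mathbf b)$, for $\mathbf b\in A^l$, by inclusion.*

1. *If $\mathrm{tp}(\mathbf a,\mathbf b)$ is maximal, then $(\mathbf a,\mathbf b)$ is eliminable.*
2. *If $\mathrm{tp}(\mathbf a,\mathbf b)$ is minimal and $\mathscr L$ has $\forall$ and $\vee$, then $(\mathbf a,\mathbf b)$ is eliminable.*

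*Proof.* (1) Let $\theta\in\mathrm{tp}(\mathbf a,\mathbf b)$ be least in $\mathcal A$. If $(\mathbf a,\mathbf b')$ satisfies $\theta$, then its type contains that of $(\mathbf a,\mathbf b)$, and so equals it. Thus $\varphi$ holds of $(\mathbf a,\mathbf b)$ exactly when $\exists\mathbf y\,(\theta\wedge\varphi)$ holds of $\mathbf a$. Now compose with the context of $\mathbf a$.

(2) Let $\eta$ define the largest relation among the formulas outside $\mathrm{tp}(\mathbf a,\mathbf b)$. If $(\mathbf a,\mathbf b')$ falsifies $\eta$, then its type is contained in that of $(\mathbf a,\mathbf b)$, and so equals it. Use $\forall\mathbf y\,(\eta\vee\varphi)$ in the same way. ∎

**Proposition 1.** *Let $\mathscr L$ be one of the three fragments other than pH. A finite structure with no equivalent proper induced substructure eliminates constants.*

*Proof.* Choose an eliminable tuple $\mathbf a$ whose set of entries $Y$ is as large as possible. By Lemma 3, $Y$ contains every $b$ for which $\mathrm{tp}(\mathbf a,b)$ is maximal. If $\mathscr L$ has $\forall$, it also contains every $b$ for which this type is minimal.

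Hence $Y$ is non-empty, a true formula $\exists y\,\varphi$ with parameters in $Y$ has a witness in $Y$, and a false formula $\forall y\,\varphi$ with parameters in $Y$ has a counterexample in $Y$. By induction on formulas, $Y$ induces an equivalent substructure. So $Y$ is the whole domain. ∎

This covers the core for pp, the $U$-$X$-core of [9, 10] for positive equality-free logic, and every finite structure for positive logic. In Bodirsky's model-complete cores [1] all pp-types are maximal, so these too eliminate constants, by Lemma 3.

## 3 The case of QCSP

In Sections 3 to 5, formulas, types and equivalence all refer to pH.

**Definition 2.** A *Horn core* is an ω-categorical structure such that:

- **(C1)** it eliminates constants;
- **(C2)** tuples of the same type lie in the same orbit;
- **(C3)** the intersection of the types of two $k$-tuples is the type of a $k$-tuple.

Condition (C3) says that squaring the structure creates no new type. It is needed for uniqueness: all countable sets with at least two elements, in the empty signature, are equivalent and satisfy (C1) and (C2).

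Let $T$ be the theory of an arbitrary structure. For $\varphi,\psi\in\mathscr L_k$, write $\varphi\preceq\psi$ if $\Gamma[\varphi]\in T$ implies $\Gamma[\psi]\in T$ for every context $\Gamma$. This preorder has two basic properties.

- **(P1)** If $\varphi$ implies $\psi$ in some structure with theory $T$, then $\varphi\preceq\psi$.
- **(P2)** If $\theta\preceq\varphi$ and $\theta\preceq\psi$, then $\theta\preceq\varphi\wedge\psi$.

The first is monotonicity. For the second, pass from $\Gamma[\theta]$ to $\Gamma[\theta\wedge\theta]$, then to $\Gamma[\varphi\wedge\theta]$, and then to $\Gamma[\varphi\wedge\psi]$. The last two steps use the contexts $\Gamma[X\wedge\theta]$ and $\Gamma[\varphi\wedge X]$.

We say that $T$ has *finite index* if, on each $\mathscr L_k$, the equivalence relation induced by $\preceq$ has finitely many classes.

**Definition 3.** An *eliminable type* of $T$ is a set $p\subseteq\mathscr L_k$ such that:

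- $p=\{\varphi:\Gamma[\varphi]\in T\}$ for some context $\Gamma$;
- $p$ contains $\top$ and is closed under conjunction;
- every sentence in $p$ belongs to $T$.

In a structure with theory $T$, a tuple is eliminable exactly when its type is. An eliminable type is closed upwards under $\preceq$, and so under logical consequence. By (P1) it contains $T$. In particular $T$ is the only eliminable type with $k=0$.

If $T$ has finite index, then each eliminable type has a $\preceq$-least member, and there are finitely many eliminable types for each $k$.

For a tuple of indices $\pi=(i_1,\dots,i_l)$, with repetitions allowed, put
$$p|\pi=\{\varphi\in\mathscr L_l:\varphi(x_{i_1},\dots,x_{i_l})\in p\}.$$
A type $q(\mathbf x,\mathbf y)$ *extends* $p(\mathbf x)$ if the formulas of $q$ with free variables among $\mathbf x$ are exactly those of $p$.

**Lemma 4 (extension and amalgamation).** *Let $T$ have finite index and let $p(\mathbf x)$ be an eliminable type.*

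1. *Each $p|\pi$ is eliminable, and so is $p\cap p'$ for any eliminable $p'(\mathbf x)$.*
2. *The set $p^\forall=\{\varphi(\mathbf x,y):\forall y\,\varphi\in p\}$ is an eliminable type extending $p$.*
3. *If $\exists\mathbf y\,\chi\in p$, then some eliminable type extending $p$ contains $\chi$.*
4. *If $q(\mathbf x,\mathbf y)$ and $r(\mathbf x,\mathbf z)$ are eliminable types extending $p$, with $\mathbf y$ and $\mathbf z$ disjoint, then some eliminable type $s(\mathbf x,\mathbf y,\mathbf z)$ extends both.*

*Proof.* (1) For $p|\pi$, compose the context of $p$ with $X(x_{i_1},\dots,x_{i_l})$. For $p\cap p'$, take the conjunction of the two contexts. The other conditions are inherited.

(2) Compose the context of $p$ with $\forall y\,X(\mathbf x,y)$. The set $p^\forall$ is closed under conjunction because $\forall$ distributes over $\wedge$. It extends $p$ because a vacuous quantifier can be dropped.

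(3) Among the formulas $\theta$ with $\theta\preceq\chi$ and $\exists\mathbf y\,\theta\in p$, choose a $\preceq$-minimal one. Put
$$q=\{\varphi(\mathbf x,\mathbf y):\exists\mathbf y\,(\theta\wedge\varphi)\in p\}.$$
This set is given by a context and contains $\theta$, so it contains every $\varphi\succeq\theta$. Conversely, let $\varphi\in q$. Then $\theta\wedge\varphi$ was also a candidate for $\theta$, and minimality gives $\theta\preceq\theta\wedge\varphi\preceq\varphi$. Hence $q=\{\varphi:\theta\preceq\varphi\}$. So $q$ contains $\chi$, and by (P2) it is closed under conjunction.

If no variable of $\mathbf y$ is free in $\varphi$, then $\exists\mathbf y\,(\theta\wedge\varphi)$ is logically equivalent to $\varphi\wedge\exists\mathbf y\,\theta$. This lies in $p$ exactly when $\varphi$ does. Thus $q$ extends $p$, and in particular its sentences lie in $T$.

(4) Let $\rho$ be a $\preceq$-least member of $r$. Then $\exists\mathbf z\,\rho$ lies in $r$, hence in $p$, hence in $q$. By (3), some eliminable $s_1(\mathbf x,\mathbf y,\mathbf z)$ extends $q$ and contains $\rho$. Its restriction to $(\mathbf x,\mathbf z)$ is eliminable and contains $\rho$, so it contains $r$.

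Symmetrically, some eliminable $s_2(\mathbf x,\mathbf y,\mathbf z)$ extends $r$ and contains $q$. Then $s=s_1\cap s_2$ is eliminable by (1), and its two restrictions are exactly $q$ and $r$. ∎

**Lemma 5.** *Let $\mathcal B$ be ω-categorical with theory $T$. Every eliminable type of $T$ is the intersection of a non-empty finite family of types of tuples of $\mathcal B$.*

*Proof.* Let $\theta\in p$ be least in $\mathcal B$. The sentence $\exists\mathbf x\,\theta$ lies in $p$, hence in $T$, so $\theta(\mathcal B)$ is non-empty. By the choice of $\theta$ and (P1), we have $\varphi\in p$ if and only if $\theta(\mathcal B)\subseteq\varphi(\mathcal B)$. So $p$ is the intersection of the finitely many types of tuples in $\theta(\mathcal B)$. ∎

**Theorem 1 (Coreness).** *For a structure $\mathcal A$ of any cardinality, the following are equivalent.*

1. *$\mathcal A$ is equivalent to an ω-categorical structure.*
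2. *$\mathrm{Th}(\mathcal A)$ has finite index.*
3. *$\mathcal A$ is equivalent to a Horn core.*

*When they hold, the Horn core is unique up to isomorphism. We denote it by $\mathcal A^\circ$. The types of its tuples are exactly the eliminable types of $\mathrm{Th}(\mathcal A)$.*

*Proof.* Clearly (3) implies (1), and (1) implies (2) by (P1). Assume (2) and let $T=\mathrm{Th}(\mathcal A)$.

*A chain of types.* We build eliminable types $p_n(x_1,\dots,x_n)$, starting from $p_0=T$, each extending the previous one. A *task* is a pair $(\pi,r)$, where $\pi$ is a $k$-tuple of positive integers for some $k\ge0$, and $r$ is an eliminable type in $k+1$ variables. List the tasks so that each occurs infinitely often.

Let $(\pi,r)$ be the task at stage $n$. If the entries of $\pi$ are at most $n$ and $r$ extends $p_n|\pi$, choose $p_{n+1}$ so that
$$p_{n+1}|(\pi,n+1)=r.$$
To do so, regard $p_n|(1,\dots,n,\pi)$ as a type in variables $(x_1,\dots,x_n,\mathbf u)$. Amalgamate it with $r(\mathbf u,x_{n+1})$ over $\mathbf u$, by Lemma 4(4). The result contains the equalities $u_j=x_{\pi_j}$, so its restriction to $x_1,\dots,x_{n+1}$ is as required. At any other stage put $p_{n+1}=p_n^\forall$.

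*The structure.* The union $p$ of the chain is closed under conjunction and logical consequence. Identify $i$ and $j$ when $x_i=x_j$ belongs to $p$. Let $\mathcal M$ have the resulting classes $[i]$ as its elements, with relations given by the atoms in $p$. We claim that
$$\mathcal M\models\varphi([\pi])\iff\varphi\in p|\pi \tag{$*$}$$
for all $\varphi$ and $\pi$. We argue by induction on $\varphi$. Atoms and conjunctions are immediate.

If $\exists y\,\psi$ holds of $[\pi]$ with witness $[j]$, then $\psi\in p|(\pi,j)$, and so $\exists y\,\psi\in p|\pi$. Conversely, if $\exists y\,\psi\in p|\pi$, then Lemma 4(3) gives an extension $r$ of $p|\pi$ containing $\psi$. The task $(\pi,r)$ supplies a witness.

If $\forall y\,\psi\in p|\pi$, then $\psi\in p|(\pi,j)$ for every $j$, so $\forall y\,\psi$ holds of $[\pi]$. Conversely, suppose it holds. Some task supplies $j$ with $p|(\pi,j)=(p|\pi)^\forall$. By induction this type contains $\psi$, which means that $\forall y\,\psi\in p|\pi$. This proves $(*)$.

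Thus $\mathcal M$ has theory $T$ and eliminates constants. By construction it also has the following property.

> **(E)** Every eliminable type extending the type of a tuple $\mathbf a$ is the type of some tuple $(\mathbf a,\mathbf b)$.

The tasks give this for one new variable, and the general case follows by adding the variables one at a time.

*Back and forth.* Take two countable structures with theory $T$ that satisfy (C1) and (E), and a tuple in each, of the same type. Any element added on one side gives an eliminable type by (C1), and this type can be matched on the other side by (E). So the correspondence between the two tuples extends to an isomorphism.

Taking both structures to be $\mathcal M$ gives (C2). There are finitely many eliminable types of each arity, so $\mathcal M$ is ω-categorical. By (E) for the empty tuple, it realises every eliminable type, and (C3) follows from Lemma 4(1). Hence $\mathcal M$ is a Horn core.

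*Uniqueness.* Let $\mathcal N$ be a Horn core with theory $T$. By Lemma 5 and (C3), it realises every eliminable type. By (C2), it then satisfies (E). Back and forth from the empty tuples gives $\mathcal N\cong\mathcal M$. ∎

**Corollary 1 (Equivalence).** *Two ω-categorical structures have the same QCSP if and only if their Horn cores are isomorphic.*

**Corollary 2 (Constants).** *If $\mathcal A$ is ω-categorical, then the QCSP of any expansion of $\mathcal A^\circ$ by finitely many constants is logspace equivalent to $\mathrm{QCSP}(\mathcal A)$.*

The second corollary is Lemma 1 applied to $\mathcal A^\circ$. We now turn to morphisms. A map $h$ *preserves formulas* if $\mathrm{tp}(\mathbf c)\subseteq\mathrm{tp}(h(\mathbf c))$ for all tuples $\mathbf c$. It is a *pH-embedding* if equality always holds. A pH-embedding is in particular an isomorphism onto an induced substructure.

**Lemma 6.** *Let $\mathcal B$ be ω-categorical and $\mathcal C$ countable, and suppose $\mathrm{tp}_{\mathcal C}(\mathbf c)\subseteq\mathrm{tp}_{\mathcal B}(\mathbf b)$. For each $c\in C$ there is $b\in B$ with $\mathrm{tp}_{\mathcal C}(\mathbf c,c)\subseteq\mathrm{tp}_{\mathcal B}(\mathbf b,b)$. Hence $\mathbf c\mapsto\mathbf b$ extends to a map $\mathcal C\to\mathcal B$ that preserves formulas.*

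*Proof.* Let $\chi\in\mathrm{tp}_{\mathcal C}(\mathbf c,c)$ be least in $\mathcal B$. Then $\exists y\,\chi$ holds of $\mathbf c$, hence of $\mathbf b$. Let $b$ be a witness. Iterate along an enumeration of $C$. The resulting map is well defined because equalities are formulas. ∎

**Theorem 2 (Containment).** *For ω-categorical $\mathcal A$ and $\mathcal B$, the following are equivalent.*

1. $\mathrm{QCSP}(\mathcal A)\subseteq\mathrm{QCSP}(\mathcal B)$.
2. *There is a surjective homomorphism from $\mathcal A^\circ$ to $\mathcal B$.*
3. *There is a surjective homomorphism from $\mathcal A^\circ$ to $\mathcal B^\circ$.*

*Proof.* Each of (2) and (3) implies (1), by preservation of positive sentences.

Assume (1). Starting from the empty tuples, we maintain $\mathrm{tp}_{\mathcal A^\circ}(\mathbf a)\subseteq\mathrm{tp}_{\mathcal B}(\mathbf b)$. Lemma 6 lets us add any element of $\mathcal A^\circ$. To add an element $b\in B$, use (E) to find $a$ with $\mathrm{tp}(\mathbf a,a)=\mathrm{tp}(\mathbf a)^\forall$. If $\varphi$ holds of $(\mathbf a,a)$, then $\forall y\,\varphi$ holds of $\mathbf a$, hence of $\mathbf b$, so $\varphi$ holds of $(\mathbf b,b)$. Alternating the two steps gives (2). The same argument with $\mathcal B^\circ$ in place of $\mathcal B$ gives (3). ∎

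It was hoped in [9] that a Q-core would lie inside every equivalent substructure. Up to powers, this kind of minimality is the same thing as elimination of constants.

**Theorem 3 (Minimality).** *An ω-categorical structure $\mathcal C$ eliminates constants if and only if it has a pH-embedding into $\mathcal B^\omega$ for every equivalent ω-categorical $\mathcal B$.*

*Proof.* Suppose that $\mathcal C$ eliminates constants. Let $\psi$ be false of a tuple $\mathbf c$, and let $\theta\in\mathrm{tp}_{\mathcal C}(\mathbf c)$ be least in $\mathcal B$. By Lemma 2 there is $\mathbf b\in\theta(\mathcal B)\setminus\psi(\mathcal B)$. By Lemma 6, some map $\mathcal C\to\mathcal B$ preserves formulas and sends $\mathbf c$ to $\mathbf b$.

Take one such map for each of the countably many pairs $(\mathbf c,\psi)$, together with one map obtained from the empty tuples. Use them, with repetitions if necessary, as the coordinates of a map into $\mathcal B^\omega$. This is a pH-embedding.

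Conversely, take $\mathcal B=\mathcal C^\circ$. Every type in $\mathcal B^\omega$ is an intersection of finitely many eliminable types, and so is eliminable. ∎

This completes the proof of the Main Theorem.

## 4 Horn cores of finite templates

### 4.1 The Boolean case

**Proposition 2.** *Every two-element structure eliminates constants.*

*Proof.* Let $a$ have maximal type and let $b$ be the other element. By Lemma 3, $a$ is eliminable. If $\mathrm{tp}(a,b)\subseteq\mathrm{tp}(a,a)$, then $\varphi(a,b)$ is equivalent to $\forall y\,\varphi(a,y)$. Otherwise $\mathrm{tp}(a,b)$ is maximal and Lemma 3 applies again. In both cases $(a,b)$ is eliminable. ∎

**Example.** The running example of [9] has as its Q-core the graph $\mathcal A_2$, an edge with a loop at one end. Let $\mathcal M$ be the countable random graph together with one looped vertex adjacent to everything. We check that $\mathcal M=\mathcal A_2^\circ$.

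In both structures, the same rules reduce every formula either to falsity or to a conjunction of atoms. An existential variable is either equated with another variable or can be set to the looped vertex. The formula $\forall y\,E(x,y)$ becomes $E(x,x)$, while $\forall y\,E(y,y)$ and $\forall y\,(x=y)$ are false. So the two structures are equivalent, and in them and their powers a type is determined by its atoms.

Condition (C2) is now the homogeneity of the random graph. Condition (C3) holds because every finite induced subgraph of $\mathcal M^2$ embeds in $\mathcal M$. Finally, a finite induced subgraph of $\mathcal M$ embeds in a power of $\mathcal A_2$, with one coordinate for each independent set. So (C1) follows from Proposition 2 and Lemma 4(1).

### 4.2 A three-element template

With three elements, infinite templates become unavoidable. Let $\mathcal S$ have domain $\{0,1,2\}$ and relations
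$$J=\{(x,y,\max(x,y))\},\qquad R=\{0,1,2\}^2\setminus\{(1,0)\},\qquad P=\{2\}.$$

**Theorem 4.** *No finite structure that is pH-equivalent to $\mathcal S$ eliminates constants.*

*Proof.* Let $\mathcal N$ consist of the finite subsets of $\omega$ and one further element $\infty$. Interpret $J$ as the graph of union, with $\infty$ absorbing, and $P$ as $\{\infty\}$. Let $R(x,s)$ hold if $\infty\in\{x,s\}$ or $x\subseteq s$.

Sending $\emptyset$ to $0$, the other finite sets to $1$, and $\infty$ to $2$ gives a surjective homomorphism $\mathcal N\to\mathcal S$. In the other direction, map the characteristic sequence of a finite set to that set, and every other element of $\mathcal S^\omega$ to $\infty$. This preserves $J$, because the maximum of two sequences is the characteristic sequence of a finite set exactly when both are. It also preserves $R$ and $P$, and it is surjective. Hence $\mathcal N$ is equivalent to $\mathcal S$.

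Suppose that $\mathcal B$ is finite, is equivalent to $\mathcal S$, and eliminates constants. Totality of $J$ is a pH sentence. Functionality and the semilattice laws are implications between conjunctions of atoms. By Lemma 2, $J$ is therefore the graph of a semilattice operation $\sqcup$ on $B$. The same lemma transfers the following implications from $\mathcal N$ to $\mathcal B$:
$$J(x,s,s)\to R(x,s),\qquad J(x,s,z)\wedge P(z)\to R(x,s),\qquad(\forall x\,R(x,s))\to P(s).$$

The sentence $\forall x\,P(x)$ is false, so $B\setminus P$ has an element $s$ that is maximal in the semilattice order. For every $x$, either $x\sqcup s=s$ or $x\sqcup s\in P$. The first two implications give $R(x,s)$ in both cases. The third then gives $P(s)$, a contradiction. ∎

### 4.3 Computing a Horn core

The Horn core of a finite template nevertheless has a finite description. Let $\mathcal A$ have $n\ge2$ elements and theory $T$. Following [6, 9], consider the power $\mathcal F=\mathcal A^{A^n}$, whose elements are the maps $A^n\to A$. Let $\mathbf c=(c_1,\dots,c_n)$ be the projections.

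Among the maps $\mathcal F\to\mathcal F$ that preserve formulas and fix $\mathbf c$, choose $e$ with smallest image. Replacing $e$ by a power, we may assume that it is the identity on its image. Let $\mathcal D$ be the substructure induced by this image.

**Theorem 5.** *With $\mathcal A$, $\mathcal F$ and $\mathcal D$ as above:*

1. *$\mathcal D$ is equivalent to $\mathcal A$.*
2. *The eliminable types of $T$ are exactly the types, taken in $\mathcal F^r$, of tuples of elements of $D^r$, for $r\ge1$.*
3. *Every finite subset of $\mathcal A^\circ$ lies in an induced copy of some $\mathcal D^r$.*
4. *$\mathcal D$ is a retract of a finite power of every finite structure equivalent to $\mathcal A$.*
5. *Given $\mathcal A$, one can compute $\mathcal D$, decide whether $\mathcal A$ eliminates constants, and decide the first-order theory of $\mathcal A^\circ$.*

*Proof.* (1) The map $e$ is a surjective homomorphism from $\mathcal F$ to $\mathcal D$. Let $\varepsilon:\mathcal F\to\mathcal A$ be evaluation at a tuple that enumerates $A$. It maps $\mathcal D$ onto $\mathcal A$, because $D$ contains the $c_i$.

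(2) A formula $\varphi$ holds of $\mathbf c$ in $\mathcal F$ exactly when $\forall\mathbf x\,\varphi\in T$. So $\mathbf c$ is eliminable. Let $\mathbf d$ enumerate $D$. We show that $\mathrm{tp}_{\mathcal F}(\mathbf c,\mathbf d)$ is maximal in the sense of Lemma 3.

Suppose it is contained in $\mathrm{tp}_{\mathcal F}(\mathbf c,\mathbf d')$. The map $g:\mathbf d\mapsto\mathbf d'$ then fixes $\mathbf c$ and preserves formulas evaluated in $\mathcal F$. So does $ege$. By the choice of $e$, the map $eg$ permutes $D$. If $m$ is the order of this permutation, then
$$\mathrm{tp}_{\mathcal F}(\mathbf c,\mathbf d)\subseteq\mathrm{tp}_{\mathcal F}(\mathbf c,\mathbf d')\subseteq\mathrm{tp}_{\mathcal F}(\mathbf c,(eg)^m(\mathbf d))=\mathrm{tp}_{\mathcal F}(\mathbf c,\mathbf d).$$
Hence $\mathbf d$ is eliminable in $\mathcal F$. By Lemma 4(1), all the types listed in (2) are eliminable.

Conversely, let $p\subseteq\mathscr L_k$ be eliminable with context $\Gamma$. Let $\theta\in p$ be least in $\mathcal F$, and put $U=\theta(\mathcal F)\cap D^k$. The map $e$ sends the non-empty relation $\theta(\mathcal F)$ into $U$. Every formula of $p$ holds in $\mathcal F$ throughout $U$.

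Now let $\varphi$ be any formula that holds in $\mathcal F$ throughout $U$. Interpreting $X$ as shown, we have surjective homomorphisms
$$(\mathcal F,\theta(\mathcal F))\xrightarrow{\ e\ }(\mathcal D,U)\xrightarrow{\ \varepsilon\ }(\mathcal A,\varphi(\mathcal A)).$$
The first structure satisfies $\Gamma$, so the last does too, and $\varphi\in p$. Thus $p$ is the intersection of the types in $\mathcal F$ of the tuples in $U$. This is a type of the required form, with $r=|U|$.

(3) By (2), a tuple $\mathbf a$ of $\mathcal A^\circ$ has the same type as some tuple $\mathbf u$ from $D^r$ has in $\mathcal F^r$. Extend $\mathbf u$ by an enumeration of $D^r$. The resulting type is eliminable by (2), so by (E) it is realised over $\mathbf a$.

(4) Let $\mathcal B$ be finite and equivalent to $\mathcal A$. By Lemma 5, $\mathrm{tp}_{\mathcal F}(\mathbf d)$ is the type of a tuple $\mathbf b$ in some $\mathcal B^r$. Then $\iota:\mathbf d\mapsto\mathbf b$ embeds $\mathcal D$ in $\mathcal B^r$. By Lemma 6, $\mathbf b\mapsto\mathbf d$ extends to a homomorphism $h:\mathcal B^r\to\mathcal F$. The composite $eh\iota$ is the identity on $D$.

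(5) For finite $\mathcal B$ and $\mathcal B'$ with at least two elements, $\mathrm{Th}(\mathcal B)\subseteq\mathrm{Th}(\mathcal B')$ holds exactly when there is a surjective homomorphism from $\mathcal B^{|B|^{|B'|}}$ to $\mathcal B'$ [6, Theorem 3.4]. Marking the entries of tuples by singleton predicates, we can therefore decide inclusion between types of tuples in finite powers of $\mathcal A$.

So we can find $e$. By (2), we can list representatives of the eliminable types of each arity, and decide which extend which. The structure $\mathcal A$ eliminates constants exactly when the type of an enumeration of $A$ is on the list.

By (C2), the truth of a first-order formula at a tuple of $\mathcal A^\circ$ depends only on its type. We compute it recursively. Atoms are read off a representative, and by (E) a quantifier ranges over the eliminable extensions by one variable. ∎

## 5 The usefulness of Horn cores

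Madelaine and Martin observed that a partially reflexive forest may acquire a majority polymorphism on passing to its Q-core, and that this tidies the complexity classification [9]. For every finite template, the structure $\mathcal D$ from which the Horn core is built has all the polymorphisms of this kind that equivalence can provide.

An identity is *linear* if each side is a variable, or one operation symbol applied to variables. Majority, Maltsev and idempotent weak near-unanimity operations are all defined by linear identities.

**Corollary 3.** *Let $\mathcal A$ be finite with at least two elements. A system of linear identities is satisfied by polymorphisms of some finite template equivalent to $\mathcal A$ if and only if it is satisfied by polymorphisms of $\mathcal D$. For finite systems this is decidable.*

*Proof.* Polymorphisms pass to powers coordinatewise. They pass to a retract, with embedding $\iota$ and retraction $\rho$, by $f\mapsto\rho f(\iota x_1,\dots,\iota x_k)$. Both steps preserve linear identities. Now apply Theorem 5. ∎

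Recall that the CSP of a finite structure with all constants is in P if the structure has a weak near-unanimity polymorphism [3, 13], and is NP-complete otherwise [4, 11].

**Corollary 4.** *Let $\mathcal A$ be finite with at least two elements. If $\mathcal D$ has an idempotent weak near-unanimity polymorphism, then for every fixed $m$ the restriction of $\mathrm{QCSP}(\mathcal A)$ to sentences with at most $m$ universal quantifiers is in P. Otherwise this restriction is NP-complete for all sufficiently large $m$.*

*Proof.* Evaluate the sentence in $\mathcal D$, and expand each universal quantifier into a conjunction over $D$. For fixed $m$ this is a polynomial reduction to the CSP of $\mathcal D$ with constants, which gives both upper bounds.

Conversely, let $\Gamma$ be a context for $\mathbf d$ in $\mathcal F$, and let $\varphi$ be a pp formula. Since $\mathcal D$ is a retract of $\mathcal F$,
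$$\mathcal D\models\varphi(\mathbf d)\iff\mathcal F\models\varphi(\mathbf d)\iff\mathcal A\models\Gamma[\varphi].$$
The last sentence has only the universal quantifiers of $\Gamma$. ∎

Corollary 4 is close to a theorem of Zhuk [14], who tests for a weak near-unanimity polymorphism of $(\mathcal F,\mathbf c)$ to classify templates with polynomially generated powers. What we add is the interpretation through Corollary 3: the test asks whether *any* equivalent finite template has an idempotent polymorphism of this kind.

## 6 The case of infinite templates with disjunction

The proof of amalgamation intersected two types, which is not possible once disjunction is present. In fact the conclusion of Theorem 1 fails.

**Theorem 6.** *There is an ω-categorical structure $\mathcal A$ such that, for positive logic with or without equality, no ω-categorical structure equivalent to $\mathcal A$ eliminates constants.*

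*Proof.* Take a unary symbol $P$ and binary symbols $G,F,G',F'$. Let $\mathscr K$ be the class of structures in which $G$ is symmetric and reflexive, $G'$ is symmetric and irreflexive, and
$$F(x,y)\wedge F(x,z)\to G(y,z),\qquad G'(y,z)\to F'(x,y)\vee F'(x,z).$$
There are two ways to add a new element to a member of $\mathscr K$ with domain $Y$, and both stay in $\mathscr K$.

- Let $Z\subseteq Y$ be a $G$-clique. A *top* over $(Y,Z)$ is a new element $b$ for which all relational atoms involving $b$ are true, except $G'(b,b)$ and the atoms $F(b,y)$ with $y\in Y\setminus Z$.
- Let $Z\subseteq Y$ contain no $G'$-edge. A *bottom* over $(Y,Z)$ is a new element $a$ for which all relational atoms involving $a$ are false, except $G(a,a)$ and the atoms $F'(a,y)$ with $y\in Y\setminus Z$.

Call a member of $\mathscr K$ *rich* if it contains a top, respectively a bottom, over every such pair of finite subsets.

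*Rich structures agree on positive sentences.* Take tuples $\mathbf a$ and $\mathbf b$ in two rich structures, such that every atom true of $\mathbf a$, including equalities, is true of $\mathbf b$. This condition can be maintained when an element is added on either side.

- Given $a$ equal to some $a_i$, answer $b_i$. Given any other $a$, answer with a top over the entries of $\mathbf b$, using $Z=\{b_i:F(a,a_i)\}$. This is a $G$-clique by the first axiom.
- Given $b$, answer with a bottom over the entries of $\mathbf a$, using $Z=\{a_i:\neg F'(b,b_i)\}$. This has no $G'$-edge by the second axiom.

By induction, positive formulas pass from $\mathbf a$ to $\mathbf b$. The claim follows by symmetry.

*Two rich structures.* The finite members of $\mathscr K$ have amalgamation: between the two sides, outside the common part, make $G$ and $F'$ true and $G'$ and $F$ false. Let $\mathcal A$ be their Fraïssé limit. It is ω-categorical and rich.

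Build $\mathcal N$ from the empty set in $\omega$ steps. At each step add a top or a bottom over everything built so far. Use each admissible finite set $Z$ infinitely often for tops, and likewise for bottoms. Then $\mathcal N$ is rich, and $P$ holds exactly of the tops.

Write $x\rightsquigarrow y$ for
$$\bigl(P(x)\wedge\neg P(y)\wedge F(x,y)\bigr)\vee\bigl(\neg P(x)\wedge P(y)\wedge\neg F'(x,y)\bigr).$$
In $\mathcal N$, if $x\rightsquigarrow y$ then $y$ was added before $x$. Distinct bottoms are never $G$-related, and distinct tops are always $G'$-related. So by the two axioms each $x$ has at most one such $y$.

It follows that no two $\rightsquigarrow$-walks in $\mathcal N$ of different positive lengths have the same start and the same end. For each pair of lengths this is a universal equality-free sentence. In conjunctive normal form, it is a set of implications between positive equality-free formulas.

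*Conclusion of the proof.* Let $\mathcal M$ be equivalent to $\mathcal A$ and eliminate constants, for either of the two logics. It is equivalent to $\mathcal N$, so by Lemma 2 it has the same property of walks.

In rich structures, and hence in $\mathcal M$, the sentence $\forall y\exists x\,(P(x)\wedge F(x,y))$ is true and the sentence $\exists y\forall x\,(P(x)\vee F'(x,y))$ is false. So every element of $\mathcal M$ has a $\rightsquigarrow$-predecessor, and there are walks of every length. The relations "there is a walk of length $k$ from $x$ to $y$", for $k\ge1$, are therefore first-order definable, non-empty and pairwise disjoint. Hence $\mathcal M$ is not ω-categorical. ∎

## 7 Conclusion

Among ω-categorical templates, positive Horn logic has a core that is unique, that decides containment and equivalence, and to which finitely many constants can be added. The price is that the Horn core of a non-trivial finite template is infinite. Theorem 4 shows that infinite templates cannot in general be avoided if constants are to be eliminated by contexts. It makes no claim about other kinds of reduction.

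Two questions remain. Theorem 5 decides whether a given finite template eliminates constants, but we do not know how to decide whether some equivalent finite template does. Also, by the preservation theorem of [7] and Corollary 2, one may now study a QCSP through those surjective periomorphisms of its Horn core that fix any chosen finite set. It would be interesting to know which results for idempotent templates carry over to this setting.
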